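# PAC Identification of a Bandit Arm under Arbitrary Structure: A Sauer–Shelah Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of finding a good bandit arm can grow with the number of arms when the mean rewards belong to a known, arbitrary function class. Suppose that $q$ pulls suffice on every pool of $k$ arms. If $k\ge Cq$, we show that $Cq\ln(n/q)/\ln(k/q)$ pulls suffice on every pool of $n\ge k$ arms, with the same tolerance and nearly the same mistake probability. If $k\ge C4^q$, then $q$ pulls suffice on pools of every size. The constant $C$ depends on neither the class nor the tolerance. Conversely, every non-decreasing, at most linear curve obeying these two rules is attained by some class, up to constant factors. In particular, at high enough confidence, finding an arm near the top $\rho$ fraction takes $\Theta(1/\rho)$, $\Theta(\ln(1/\rho))$, or $O(1)$ pulls.

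A similar law governs regret. If regret $AT^{\omega}$ is achievable with $T$ arms and $T$ pulls, where $A\ge1$ and $1/2\le\omega\le1$, then regret $O(AT^\omega(\ln n)^{1-\omega})$ is achievable with $n$ arms.

## 1 Introduction

In a stochastic multi-armed bandit, an experimenter pulls arms one at a time and observes noisy rewards. When the arms are molecules or designs, they can far outnumber the available pulls. One remedy is to assume *structure*, so that a pull of one arm is informative about others. Another is to lower the target from the best arm to a reward *quantile*.

**Background.** Roy Chaudhuri and Kalyanakrishnan (2017) formalise the second remedy as the problem Q-P. Arms are drawn from a distribution $P$, and an arm $a$ with mean $\mu_a$ is $[\epsilon,\rho]$-*optimal* if
$$P_{a'\sim P}\{\mu_a\ge\mu_{a'}-\epsilon\}\ge1-\rho.$$
They show that, without structure, the cost of finding such an arm is linear in $1/\rho$. They close by asking in which domains it would pay to combine their approach with structural assumptions.

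We study this question for all structures at once. One might expect weak structure to yield weak savings, such as a cost of $\rho^{-1/2}$ or $\rho^{-1}/\ln(1/\rho)$. We show that this does not happen. Once the cost falls below a small fixed fraction of the number of arms, at any single scale, it grows at most logarithmically from then on.

**Problem statement.** Let $\mathcal X$ be a set of arm descriptions, and let $\mathcal F$ be a known class of functions from $\mathcal X$ to $[0,1]$. A pull of $x$ returns an independent reward in $[0,1]$ with mean $f(x)$, where $f\in\mathcal F$ is unknown. A reward $y$ can be replaced by a Bernoulli($y$) draw, so we assume Bernoulli rewards without loss of generality.

A *pool* is a finite list of elements of $\mathcal X$, with repetitions counted as different arms. An algorithm sees the pool, may randomise, and may pull and return only arms in the pool. An arm is $\epsilon$-*optimal* if its mean is within $\epsilon$ of the highest mean $f^*$ in the pool.

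**Definition 1 (Sample complexity)** *$S(n,\epsilon,\delta)$ is the least integer $q$ for which every pool of $n$ arms has an algorithm that makes at most $q$ pulls and, under every $f\in\mathcal F$, returns an $\epsilon$-optimal arm with probability at least $1-\delta$.*

**Definition 2 (Q-P with structure)** *$Q(\rho,\epsilon,\delta)$ is the least integer $q$ for which some algorithm, drawing arms freely from $P$ and making at most $q$ pulls, returns an $[\epsilon,\rho]$-optimal arm with probability at least $1-\delta$, for every distribution $P$ on $\mathcal X$ and every $f\in\mathcal F$. Only arms that have been drawn may be pulled or returned.*

We take $P$ to have countable support, solely to avoid questions of measurability.

**Definition 3 (Regret)** *For a given pool, the minimax regret is the least value, over algorithms, of $\sup_{f\in\mathcal F}\mathbb E\sum_{i=1}^T(f^*-f(a_i))$, where $a_i$ is the $i$-th arm pulled. $\mathrm{Reg}(n,T)$ is its supremum over pools of $n$ arms.*

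Since arms can be repeated, $S$ and $\mathrm{Reg}$ are non-decreasing in $n$.

**Contributions.** We make no assumption on $\mathcal F$.

1. In Section 3, we give a reduction that extends a guarantee on pools of $k$ arms to pools of any size. It calls the $k$-armed algorithm as a black box and applies to every bounded loss.
2. In Section 4.1, we derive the two rules stated in the abstract and apply them to Q-P. No power of $q$ or $1/\epsilon$ is lost, and no measure of the size of $\mathcal F$ appears.
3. In Section 4.2, we show that the two rules are complete: every curve they permit is attained.
4. In Section 5, we show that regret on the diagonal $n=T$ controls regret for all $n$, with no loss in the exponent of $T$.

## 2 Related Work

The unstructured bounds for Q-P have been refined by Aziz *et al.* (2018) and by Gong and Sellke (2023). Roy Chaudhuri and Kalyanakrishnan (2018) study regret against a quantile. These bounds are all polynomial in $1/\rho$. We use two results from the unstructured setting.

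- Median Elimination (Even-Dar, Mannor, and Mansour 2002) finds an $\epsilon$-optimal arm among $n$ with probability at least $1-\delta$, using $O(n\epsilon^{-2}\ln(2/\delta))$ pulls.
- Gong and Sellke (2023, Theorem 1.1) solve Q-P with $O(\rho^{-1}\epsilon^{-2}\ln(1/\rho)\ln(1/\delta))$ pulls in expectation. We need only the case $\rho=1/5$.

Particular structures, such as Lipschitz rewards (Kleinberg, Slivkins, and Upfal 2008), are well understood. General classes are less so. Upper bounds based on the eluder dimension (Russo and Van Roy 2013) or the decision-estimation coefficient (Foster, Kakade, *et al.* 2021) also pay for estimating $f$. Chen *et al.* (2024) close the resulting gap, up to polynomial factors, for convex classes. For general classes, they and Hanneke and Wang (2024) characterise learnability, but with an exponential gap in sample complexity.

Hanneke and Wang show that essentially every value within that gap occurs. Brukhim *et al.* (2025) show that no dimension of finite character captures noiseless bandit learning. Both constructions use special arms that reveal the location of the optimum. A guarantee for every distribution $P$, as required by Q-P, must survive the removal of such arms. This requirement makes our general law possible.

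The closest precedents lie outside bandits. The lemma of Sauer (1972) and Shelah (1972) says that if no $d$ points are shattered, the labels of $n\ge d$ points carry $O(d\ln(en/d))$ bits. Clarkson (1995) solves large linear programs through small, reweighted subproblems. In active learning, a finite star number (Hanneke and Yang 2015) or inference dimension (Kane *et al.* 2017) yields logarithmic query complexity. Foster, Rakhlin, *et al.* (2021) define a scale-sensitive star number for contextual bandits. These arguments start from a specific combinatorial property. We start only from the existence of a noisy, adaptive algorithm, and preserve its cost up to a constant factor per scale.

Our proof borrows sample compression (Littlestone and Warmuth 1986), multiplicative reweighting (Clarkson 1995; Freund and Schapire 1997), the tracking of information about the optimal arm alone (Russo and Van Roy 2016), and minimax duality (as used by Bubeck *et al.* 2015). The new step is Lemma 3.1, which applies compression to the likelihood ratios of entire adaptive runs.

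## 3 Extending Guarantees from Small Pools to Large Ones

Algorithm $\mathcal P_2$ of Roy Chaudhuri and Kalyanakrishnan (2017) passes through a large pool in small groups of arms, and so needs linearly many groups. We show that logarithmically many suffice if each group can be handled with few pulls and the groups are chosen well.

### 3.1 Random Lists

Fix a pool $\mathcal A$ of $n$ arms, and let $a^*(f)$ be its first arm with mean $f^*$.

A *batch* is a procedure that makes at most $q$ pulls and then nominates an arm. Its *record* $h$ consists of the nominee and the multiset of observed (arm, reward) pairs. The order of the pulls is discarded. The likelihood of a record is
$$\ell_f(h)=\prod_{(a,y)\in h}f(a)^y(1-f(a))^{1-y}.$$

A deterministic batch is a binary tree with at most $2^q$ leaves, and a randomised batch is a mixture of such trees. Let $m(h)$ be the expected number of leaves with record $h$. It does not depend on $f$, and
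$$\mathbb P_f\{\text{the record is }h\}=m(h)\,\ell_f(h),\qquad \sum_h m(h)\le2^q. \tag{1}$$

A *loss* is any function $c(f,h)$ with values in $[0,1]$.

**Definition 4 (Scheme)** *A $(k,q,\delta)$-scheme for $c$ assigns to every list $L\in\mathcal A^k$ a batch $\sigma_L$ that pulls and nominates only arms in $L$, and whose expected loss is at most $\delta$ under every $f\in\mathcal F$ with $a^*(f)\in L$.*

Throughout this section, fix such a scheme with $q\ge1$, $n\ge k$, and $s=k/q\ge256$. Put $p=\lfloor k/2\rfloor$.

A scheme promises nothing when the list misses the best arm, as a short random list usually will. However, each record involves only a small part of the list. The rest of the list therefore behaves like a fresh sample, which lets the promise transfer to arms outside the list.

To make this precise, let $\pi$ and $\pi'$ be distributions on $\mathcal F$ with the same finite support. Let $\nu$ be the law of $a^*(f)$ under $\pi'$, and put $\bar\ell(h)=\mathbb E_\pi[\ell_f(h)]$. For $a$ in the support of $\nu$, define
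$$v(a,h)=\frac{\mathbb E_{\pi'}[\ell_f(h)\mid a^*(f)=a]}{\bar\ell(h)},\qquad
u(a,h)=\frac{\mathbb E_{\pi'}[\ell_f(h)c(f,h)\mid a^*(f)=a]}{\bar\ell(h)}.$$
Both are set to zero if $\bar\ell(h)=0$, in which case the numerators vanish too. Note that $0\le u\le v$.

Consider the following experiment. Draw the first $p$ entries $L_1,\dots,L_p$ of a list $L$ independently from $\nu$, and fix its other entries arbitrarily. Independently draw $f\sim\pi$, run $\sigma_L$, and call the record $H$.

By (1), given $L$, the record equals $h$ with probability $m(h)\bar\ell(h)$. Hence $\mathbb E[u(a,H)\mid L]$ is the expected loss of $\sigma_L$ when $f$ is drawn from $\pi'$ conditioned on $a^*(f)=a$. The same calculation applies to $v$, with loss identically one. Thus
$$\mathbb E[v(a,H)\mid L]=1,\qquad \mathbb E[u(a,H)\mid L]\le\delta\ \text{ if }a\in L. \tag{2}$$

**Lemma 3.1** *For every $B>0$,*
$$\sum_a\nu(a)\,\mathbb E\min\{u(a,H),B\}\le\delta+6\sqrt{\frac{B\ln s}{s}}.$$

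**Proof** Let $\phi=\min\{u,B\}/B$. This function takes values in $[0,1]$ and does not depend on $L$. Write
$$\bar\phi(h)=\sum_a\nu(a)\phi(a,h),\qquad \hat\phi(h)=\frac1p\sum_{i=1}^p\phi(L_i,h).$$
Fix $\xi\in(0,1]$. Let $X$ be the maximum of $(1-\xi)\bar\phi(h)-\hat\phi(h)$ over all records $h$ that use only arms in $L$.

Each such record is obtained by substituting the entries of $L$ into a *template*. A template consists of one position in the list and a multiset of at most $q$ (position, reward) pairs. The number of templates is
$$N=k\binom{2k+q}{q}\le(es)^q(3es)^q.$$

Fix a template, and condition on the entries at the at most $q+1$ positions it mentions. Its record $h$ is now fixed, while at least $p-q-1$ entries remain independent draws from $\nu$. Since $\phi\ge0$ and $e^{-\xi x}\le1-\xi(1-\xi)x$ on $[0,1]$, the conditional expectation of $e^{-\xi p\hat\phi(h)}$ is at most $e^{-\xi(1-\xi)(p-q-1)\bar\phi(h)}$. Therefore
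$$\mathbb E\exp\big(\xi p\,[(1-\xi)\bar\phi(h)-\hat\phi(h)]\big)\le e^{q+1}.$$
Summing over templates gives
$$\mathbb Ee^{\xi pX}\le Ne^{q+1}\le(3e^4s^2)^q\le s^{3q}.$$
By Jensen's inequality and $p\ge k/3$, we obtain $\mathbb EX\le9\ln s/(\xi s)$.

Let $V=B\,\mathbb E\bar\phi(H)$ be the quantity to be bounded. By (2), $V\le1$ and $B\,\mathbb E\hat\phi(H)\le\delta$. Since $H$ uses only arms in $L$, we have $(1-\xi)V\le\delta+B\,\mathbb EX$. Hence
$$V\le\delta+\xi+\frac{9B\ln s}{\xi s}.$$
Take $\xi=3\sqrt{B\ln s/s}$. If this value exceeds one, the claim already follows from $V\le1$. ∎

The truncation at $B$ cannot simply be dropped. But $u>B$ implies $v>B$, meaning that the record strongly favours $a$ as the best arm. Our algorithm turns this information into progress.

### 3.2 Algorithm $\mathcal G$

Fix a slack $\kappa\in(0,1)$, and set
$$\lambda=\frac{\ln16}{\ln s}\le\frac12,\qquad\alpha=1-\lambda,\qquad\eta=\frac\kappa2,\qquad\Lambda=\frac{\ln(n/q)}{\ln(k/q)}\ge1.$$
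Algorithm 1 takes a prior as input. The prior is removed at the end of the analysis.

> **Algorithm 1: $\mathcal G$**
>
> **Input:** a scheme, a finitely supported prior $\pi_0$ on $\mathcal F$, and a number of rounds $R$.
>
> Set $w=\pi_0$. For $t=1,\dots,R$:
>
> 1. For each arm $a$, let $W(a)=\sum_{f:\,a^*(f)=a}w(f)$.
> 2. Draw $p$ arms independently, with probabilities proportional to $W(a)^\alpha$. Append the $k-p$ arms with the largest $W(a)$, to form the list $L$.
> 3. Run $\sigma_L$, obtaining the record $H_t$.
> 4. Multiply each $w(f)$ by $\ell_f(H_t)\,(1+\eta\,c(f,H_t))$.

We use the following form of the minimax theorem. Suppose there are finitely many deterministic strategies, each with a risk in $[0,1]$ under every $f$. If every finitely supported prior admits a randomised strategy with average risk at most $x$, then some randomised strategy has risk at most $x$ under every $f$. For finite $\mathcal F$, this is von Neumann's theorem. The general case follows by compactness of the simplex of randomised strategies.

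**Theorem 3.2** *For every $\kappa\in(0,1)$ there is an integer $K_\kappa\ge256$, depending only on $\kappa$, with the following property. Let $\delta'\in(0,1)$, and suppose that*
$$k\ge K_\kappa q\qquad\text{and}\qquad R\ge K_\kappa\big(\Lambda+\ln(1/\delta')\big).$$
*Then there is an algorithm that runs the scheme on $R$ adaptively chosen lists and, under every $f\in\mathcal F$, satisfies*
$$\mathbb P_f\Big\{\frac1R\sum_{t=1}^Rc(f,H_t)>\delta+\kappa\Big\}\le\delta'.$$

**Proof** Let $B=\sqrt s$, so that $B^\lambda=4$. Let $\theta=\delta+\kappa/2$. Choose $K_\kappa\ge(32/\kappa^2)\ln(512/\kappa^2)$ large enough that $6s^{-1/4}\sqrt{\ln s}\le\kappa/2$ for all $s\ge K_\kappa$. The bound in Lemma 3.1 is then at most $\theta$.

First run $\mathcal G$ with $f\sim\pi_0$. Let $\pi_t$ be the posterior after $t$ rounds, and let $\mathbb E_t$ denote expectation given those rounds. By (1), the algorithm's weights are proportional to
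$$w_t(f)=\pi_t(f)\prod_{i\le t}(1+\eta\,c(f,H_i)).$$
Define
$$W_t(a)=\sum_{f:\,a^*(f)=a}w_t(f),\qquad Z_t=\sum_aW_t(a),\qquad\Phi_t=\sum_aW_t(a)^\alpha.$$

Round $t+1$ is the experiment of Section 3.1, with
$$\pi=\pi_t,\qquad\nu(a)=\frac{W_t(a)^\alpha}{\Phi_t},\qquad\pi'(f)=\nu(a^*(f))\,\frac{w_t(f)}{W_t(a^*(f))}.$$
Arms of weight zero keep that weight. For the other arms, Bayes' rule gives
$$W_{t+1}(a)=W_t(a)\big(v(a,H_{t+1})+\eta\,u(a,H_{t+1})\big). \tag{3}$$

*Growth of $\Phi_t$.* For $0\le u\le v$, we have
$$(v+\eta u)^\alpha\le\lambda+\alpha\big(v+\eta\min\{u,B\}\big). \tag{4}$$
If $u\le B$, this is the tangent bound $x^\alpha\le\lambda+\alpha x$. If $u>B$, then $v>B$, and the left side is at most $2v^\alpha\le2vB^{-\lambda}=v/2\le\alpha v$.

Combining (2), (3), (4), and Lemma 3.1 gives
$$\mathbb E_t\Phi_{t+1}\le g\,\Phi_t,\qquad\text{where }g=1+\alpha\eta\theta.$$
By concavity, $\Phi_0\le n^\lambda$. Thus $\mathbb E\Phi_t\le g^tn^\lambda$.

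*Growth of $Z_t$.* Each arm outside the $k-p$ heaviest has weight at most $2Z_t/k$. The total weight of these arms is therefore at most $(2Z_t/k)^\lambda\Phi_t$. The heaviest arms are always in the list, so (2) and (3) give
$$\mathbb E_tZ_{t+1}\le(1+\eta\theta)Z_t+\eta\,(2Z_t/k)^\lambda\Phi_t.$$
Applying the tangent bound to $Z_{t+1}/Z_t$, we get
$$\mathbb E_tZ_{t+1}^\alpha\le g\,Z_t^\alpha+(2/k)^\lambda\Phi_t.$$
Now $Z_0=1$ and $(2n/k)^\lambda\le(n/q)^\lambda=16^\Lambda$. By induction,
$$\mathbb EZ_R^\alpha\le g^R+Rg^{R-1}16^\Lambda\le(R+1)\,16^\Lambda e^{\alpha\eta\theta R}. \tag{5}$$

*The average loss.* Let $E$ be the event that the average loss exceeds $\theta+\eta=\delta+\kappa$. Since $\ln(1+\eta x)\ge\eta x-\eta^2/2$ on $[0,1]$, on $E$ we have
$$\prod_{t\le R}(1+\eta\,c(f,H_t))\ge z,\qquad\text{where }z=e^{\eta\theta R+\eta^2R/2}.$$
The posterior mean of this product is $Z_R$. By Markov's inequality, the posterior probability of $E$ is at most $\min\{1,Z_R/z\}\le(Z_R/z)^\alpha$. Using (5) and $\alpha\ge1/2$,
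$$\mathbb P(E)\le(R+1)\,16^\Lambda e^{-\kappa^2R/16}\le\frac{32}{\kappa^2}\,16^\Lambda e^{-\kappa^2R/32}\le\delta'.$$

*Removing the prior.* Over $R$ rounds, there are finitely many deterministic rules for choosing each list from the earlier records. Algorithm $\mathcal G$ is a mixture of these rules. We have bounded its average risk by $\delta'$ for every finitely supported prior, so the minimax theorem completes the proof. ∎

## 4 Worst-Case Bounds Across Pools

### 4.1 Upper Bounds and Their Consequences for Q-P

**Theorem 4.1** *For every $\kappa\in(0,1)$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Let $\mathcal F$ be any class, and let $\epsilon\ge0$. Suppose that $S(k,\epsilon,\delta)\le q$ for an integer $q\ge1$, and let $n\ge k$.*

*(a) If $k\ge C_\kappa q$, then*
$$S(n,\epsilon,\delta+\kappa)\le C_\kappa\,q\,\frac{\ln(n/q)}{\ln(k/q)}.$$

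*(b) If $k\ge C_\kappa4^q$, then $S(n,\epsilon,\delta+\kappa)\le q$.*

**Proof** Fix a pool of $n$ arms. Let $c(f,h)$ be the indicator that the nominee of $h$ is not $\epsilon$-optimal in this pool. If a list contains $a^*(f)$, then an arm that is $\epsilon$-optimal in the list is also $\epsilon$-optimal in the pool. The hypothesis therefore supplies a $(k,q,\delta)$-scheme for $c$.

For (a), apply Theorem 3.2 with slack $\kappa/2$ and $\delta'=\kappa/2$, and return the nominee of a uniformly random round. The mistake probability is at most $\delta+\kappa$. The number of pulls is at most $qR\le C_\kappa q\Lambda$.

For (b), fix a finitely supported prior $\pi$. Perform the experiment of Section 3.1 once, with $\pi'=\pi$, and return the nominee. The posterior mistake probability given $H$ is $\sum_a\nu(a)u(a,H)$, which is at most one.

Since $u(a,h)\le1/\bar\ell(h)$, truncation at $B$ has no effect unless $\bar\ell(H)<1/B$. By (1), that event has probability at most $2^q/B$. Lemma 3.1 thus bounds the mistake probability by
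$$\delta+6\sqrt{B\ln s/s}+2^q/B.$$
Take $B=2^{q+1}/\kappa$. As $s\ge C_\kappa4^q/q$,
$$\frac{B\ln s}{s}\le\frac{2q\,2^{-q}(\ln C_\kappa+q\ln4)}{\kappa\,C_\kappa}.$$
The right side tends to zero as $C_\kappa$ grows, uniformly in $q$. For large enough $C_\kappa$, the mistake probability is therefore at most $\delta+\kappa$. The minimax theorem removes the prior. ∎

The slack cannot be zero. Let $\mathcal F$ consist of the indicators of single points of $\mathbb N$, let $\epsilon<1$, and take $\delta=1-1/k$. A random guess suffices on $k$ arms, but $n$ arms require at least $n/k-1$ pulls.

Part (a) also applies to a single structured bandit, on taking $\mathcal X$ to be its set of arms. Up to the slack, if its $n$ arms require $N$ pulls, then some $O(q)$ of them already require $q$ pulls, for a $q$ of order $N/\ln n$. This is a form of hardness condensation, a notion studied for Boolean functions by Göös *et al.* (2024).

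We now turn to Q-P. Let $\mu_\rho=\sup\{x:P\{f\ge x\}\ge\rho\}$. Then $P\{f\ge\mu_\rho\}\ge\rho$ and $P\{f>\mu_\rho\}\le\rho$. Hence $n$ draws contain an arm with mean at least $\mu_\rho$, except with probability $e^{-\rho n}$, and any arm with mean at least $\mu_\rho-\epsilon$ is $[\epsilon,\rho]$-optimal.

Conversely, if $P$ is uniform on a pool of fewer than $1/\rho$ arms, every $[\epsilon,\rho]$-optimal arm is $\epsilon$-optimal. So, for $\rho<1$,
$$S\big(\lceil1/\rho\rceil-1,\epsilon,\delta\big)\le Q(\rho,\epsilon,\delta)\le S\big(\lceil\rho^{-1}\ln(2/\delta)\rceil,\epsilon,\delta/2\big). \tag{6}$$
The upper bound is the subsampling step of Roy Chaudhuri and Kalyanakrishnan (2017).

**Corollary 4.2** *Fix any class $\mathcal F$ and any $\epsilon>0$. Exactly one of the following holds for all sufficiently small fixed $\delta>0$, as $n\to\infty$ and $\rho\to0$.*

1. *$S(n,\epsilon,\delta)=\Theta(n)$ and $Q(\rho,\epsilon,\delta)=\Theta(1/\rho)$.*
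2. *$S(n,\epsilon,\delta)=\Theta(\ln n)$ and $Q(\rho,\epsilon,\delta)=\Theta(\ln(1/\rho))$.*
3. *$S(n,\epsilon,\delta)$ and $Q(\rho,\epsilon,\delta)$ are bounded.*

**Proof** By (6), it suffices to consider $S$, which is non-increasing in $\delta$. If $\liminf_kS(k,\epsilon,\delta)/k>0$ for some $\delta>0$, Median Elimination gives the first case.

Otherwise, for every $\delta$, Theorem 4.1(a) applies at some $k$, with mistake probability $\delta/2$ and slack $\delta/2$. Thus $S(n,\epsilon,\delta)=O(\ln n)$. If $\liminf_kS(k,\epsilon,\delta)/\ln k>0$ for some $\delta>0$, we have the second case.

If not, then for every $\delta$ there are arbitrarily large $k$ such that $q=\max\{1,S(k,\epsilon,\delta/2)\}$ satisfies $4^q\le\sqrt k$. Theorem 4.1(b) gives the third case. ∎

The constants in Corollary 4.2 depend on the class. For a statement with universal constants, let $d$ be the first pool size at which structure gives a substantial saving:
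$$d=\min\big\{k:\ k\ge K_{1/4}\max\{1,S(k,\epsilon,1/2)\}\big\}.$$
Set $d=\infty$ if there is no such $k$. This number plays the role of the VC dimension in the Sauer–Shelah lemma.

**Corollary 4.3** *Let $\delta\in(0,1/4]$. The following hold with universal constants.*

*(a) If an algorithm solves Q-P with parameters $(\rho,\epsilon,\delta)$ using at most $N$ expected pulls for all $P$ and $f\in\mathcal F$, then $N+1=\Omega(\min\{d,1/\rho\})$.*

*(b) If $\rho\le1/d$ and $\gamma\in(0,1]$, then Q-P with parameters $(\rho,\epsilon+\gamma,\delta)$ can be solved with an expected number of pulls in*
$$O\Big(d\ln\frac1{d\rho\delta}+\frac1{\gamma^2}\ln\frac1\delta\Big).$$

**Proof** For (a), let $k=\min\{d,\lceil1/\rho\rceil\}-1$, which we may assume is positive. Run the algorithm on the uniform distribution over any pool of $k$ arms, and stop it after $\lfloor4N\rfloor$ pulls. By Markov's inequality, $S(k,\epsilon,1/2)\le4N$. Since $k<d$, we get $k<K_{1/4}\max\{1,4N\}$.

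For (b), draw $n=\lceil\rho^{-1}\ln(3/\delta)\rceil$ arms. Except with probability $\delta/3$, the best has mean at least $\mu_\rho$. Apply Theorem 3.2 to the loss used in Theorem 4.1, with $k=d$, $q=\max\{1,S(d,\epsilon,1/2)\}$, slack $1/4$, and $\delta'=\delta/3$. Since $q\le d$ and $\Lambda\le1+\ln(n/d)$, this takes $O(d\ln(1/(d\rho\delta)))$ pulls. Except with probability $\delta/3$, at least a quarter of the nominees are $\epsilon$-optimal in the pool.

Finally, run the algorithm of Gong and Sellke on the uniform distribution over the nominees, with parameters $(1/5,\gamma,\delta/3)$. If it succeeds, its output is at most $\gamma$ below some $\epsilon$-optimal nominee, since $1/5<1/4$. The output then has mean at least $\mu_\rho-\epsilon-\gamma$. ∎

### 4.2 Matching Lower Bounds

We next show that Theorem 4.1 lists all the constraints on the growth of $S$. We use
$$\psi(D,n)=D\ln(1+n/D).$$
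This function is increasing in both arguments, concave in $n$, and at most $n$.

The class $\mathcal C_{D,M}$ is defined on $\{1,\dots,D\}\times\{1,\dots,M\}$, viewed as $D$ chains of length $M$. A function is specified by thresholds $\theta_1,\dots,\theta_D\in\{1,\dots,M\}$ and a distinguished chain $J$. Its value at $(j,x)$ is $0$ if $x<\theta_j$ and $1/2$ otherwise, except that the value at $(J,\theta_J)$ is raised to $1$.

**Lemma 4.4** *Let $\epsilon\in[0,1/2)$ and $\delta\in(0,1/4]$. For the class $\mathcal C_{D,M}$,*
$$S(n,\epsilon,\delta)=O\big(\psi(D,\min\{n,DM\})\big),\qquad1+S(DM,\epsilon,\delta)\ge\psi(D,DM)/8,$$
*where the implied constant depends only on $\delta$.*

**Proof** Consider one chain, with or without a raised point. In a pool from this chain, the first arm with non-zero mean is optimal, if such an arm exists. Binary search with repeated pulls finds an optimal arm among $k$ using $o(k)$ pulls, with mistake probability $\delta/4$. By Theorem 4.1(a) at tolerance zero, $O(\ln(1+n))$ pulls suffice for $n$ arms, with mistake probability $\delta/2$.

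Given a general pool, remove repetitions, and let $n_j$ be the number of arms left in chain $j$. Search each non-empty chain. Then apply Median Elimination to the winners, with tolerance $1/4$ and mistake probability $\delta/2$. Among the searches, only that of a chain containing a best arm needs to succeed. The cost is $O(\sum_j\ln(1+n_j))$, and concavity gives the upper bound.

For the lower bound, take the whole domain as the pool, and draw $J$ and the thresholds uniformly and independently. Consider a correct algorithm with $q$ pulls, and count its answer as one more pull. It must pull $(J,\theta_J)$ with probability at least $3/4$. Until it first does so, its run can be coupled with a run on the function without the raised point. Write $\mathbb P^0$ for the law of the latter run, which is independent of $J$. Then
$$\frac34\le\frac1D\sum_j\mathbb P^0\{(j,\theta_j)\text{ is pulled}\}.$$

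Let $i=\lfloor\log_2(1+M/2)\rfloor$. Fix the algorithm's randomness and the reward sequences of all arms outside chain $j$. The first $i$ pulls in chain $j$ then follow a binary tree that is independent of $\theta_j$ and has at most $2^i-1$ nodes. They include $(j,\theta_j)$ with probability at most $(2^i-1)/M\le1/2$.

At most $(q+1)/(i+1)$ chains receive more than $i$ pulls. Hence
$$\frac34\le\frac12+\frac{q+1}{D(i+1)}.$$
The claim follows from $i+1\ge\frac12\ln(1+M)$. ∎

**Theorem 4.5** *Let $t$ be a non-decreasing function on the positive integers with $1\le t(n)\le n$. Suppose that, for some $A\ge3$ and all $k\le n$:*

*(a) if $k\ge A\,t(k)$, then $t(n)\le A\,t(k)\ln(n/t(k))/\ln(k/t(k))$;*

*(b) if $k\ge A\,4^{t(k)}$, then $t(n)\le A\,t(k)$.*

*Then there is a class for which $1+S(n,\epsilon,\delta)=\Theta(t(n))$ for all $n\ge1$, $\epsilon\in[0,1/2)$, and $\delta\in(0,1/4]$. The implied constants depend only on $A$ and $\delta$.*

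**Proof** Let $k_0$ be the least $k$ with $k\ge A4^{t(k)}$, or $\infty$ if there is none. For $n\le k_0$, we have $\ln(1+n)=O(t(n))$.

*One class for each $n\le k_0$.* Let $D$ be the least positive integer with $\psi(D,n)\ge t(n)\ln2$. Then $D\le n$. Also $\psi(D,n)=\Theta(t(n))$. For $D=1$ this follows from the preceding bound, and for $D\ge2$ from $\psi(D,n)\le2\psi(D-1,n)$.

Let $M=\lfloor n/D\rfloor$ and $\mathcal F_n=\mathcal C_{D,M}$. Since $n/2\le DM\le n$, Lemma 4.4 shows that $\mathcal F_n$ satisfies $1+S(n,\epsilon,\delta)=\Omega(t(n))$.

*Each $\mathcal F_n$ needs only $O(t(k))$ pulls on $k$ arms.* For $k\ge n$, this follows from Lemma 4.4 and the monotonicity of $t$. For $k<n$, put $q=t(k)$ and $s=k/q$. We must show that $\psi(D,k)=O(q)$.

If $s<A$, this follows from $\psi(D,k)\le k$. Otherwise, (a) gives a constant $A'\ge1$ such that
$$D\ln(1+n/D)\le A'q\,\frac{\ln(n/q)}{\ln s}. \tag{7}$$
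If $D\le q$, then (7) implies $D\le A'q/\ln s$. Hence
$$\psi(D,k)\le\frac{A'q}{\ln s}\ln(1+s\ln s)\le2A'q.$$
If $D>q$, we use the concavity of $z\mapsto\ln\ln(1+e^z)$. It implies that $\ln(1+k/D)/\ln(1+n/D)$ is non-increasing in $D$. So (7) gives
$$\psi(D,k)\le\psi(D,n)\,\frac{\ln(1+s)}{\ln(1+n/q)}\le2A'q.$$

*Combining the classes.* Place the classes $\mathcal F_n$ on disjoint domains, ordered by $n$. Extend each function by the value $1$ on earlier domains and $0$ on later ones. Let $\mathcal F$ be the union. It inherits the lower bound at every $n\le k_0$, and by (b) and monotonicity at every larger $n$.

For the upper bound, given a pool, find the earliest domain it meets. Run that domain's algorithm on the arms from that domain. There are three cases.

- If $f$ comes from a later class, all of these arms have mean $1$.
- If $f$ comes from an earlier class, every arm in the pool has mean $0$.
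- Otherwise the algorithm's guarantee applies, and the ignored arms have mean $0$.

In each case, $O(t(k))$ pulls suffice on $k$ arms. ∎

## 5 Bounds on Regret

Applied directly to regret, Theorem 3.2 would be wasteful, since each unsuccessful batch could incur regret of order $q$. We avoid this by maintaining an upper estimate of $f^*$ and stopping any batch whose rewards fall too far behind it. Successful batches then sharpen the estimate.

**Theorem 5.1** *Let $r:(0,\infty)\to(0,\infty)$ satisfy $r(1)\ge1$, with $r(x)/\sqrt x$ non-decreasing and $r(x)/x$ non-increasing. Suppose that a class satisfies $\mathrm{Reg}(T,T)\le r(T)$ for every $T\ge1$. Then, for all $n\ge3$ and $T\ge1$,*
$$\mathrm{Reg}(n,T)\le C\,(\ln n)\;r\!\left(\frac T{\ln n}\right),$$
*where $C$ is a universal constant.*

**Proof** Let $K=K_{1/8}$ and $R=\lceil3K\ln n\rceil$. If $n\le KT$, then $\mathrm{Reg}(n,T)\le\mathrm{Reg}(KT,KT)\le Kr(T)$, which suffices. If $T\le R$, the regret is at most $T\le R\,r(T/R)$, which also suffices. So assume that $n>KT$ and $T>R$.

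Let $q_*$ be the least power of two with $\frac34Rq_*\ge T$. Then $q_*\le3T/R\le T$. The algorithm has one phase for each $q=1,2,4,\dots,q_*$, and each phase consists of $R$ batches. It halts after $T$ pulls, and pulls arbitrarily if the phases end sooner. In the analysis we let all phases run to completion, which can only add regret.

Put $b_q=18\,r(Kq)$. Then $b_q\ge18\sqrt q$ and $b_{2q}\ge\sqrt2\,b_q$. Phase $q$ begins with a number $U\in[0,1]$, intended to satisfy
$$f^*\le U\le f^*+4b_q/q. \tag{8}$$
For $q=1$, the choice $U=1$ does so. Let $\mathcal F'$ be the set of functions in $\mathcal F$ that satisfy (8) in the current phase.

*The scheme.* On a list of $Kq$ arms, run the first $q$ pulls of a minimax algorithm for horizon $Kq$. Let $Y_i$ be the total reward of the first $i$ pulls. Stop early as soon as
$$iU-Y_i>5b_q.$$
The nominee is irrelevant. Let $Y(h)$ be the total reward in the record $h$, and let the loss be the indicator that $Y(h)<qf^*-b_q$. For $f\in\mathcal F'$, a batch that stops early has loss one, because its total reward is less than $qU-5b_q\le qf^*-b_q$.

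Suppose that $f\in\mathcal F'$ and that the list contains $a^*(f)$. Consider the run without early stopping. By Markov's inequality, $\sum_{i\le q}(f^*-f(a_i))\le16\,r(Kq)$, except with probability $1/16$. The martingale $Y_i-\sum_{j\le i}f(a_j)$ has variance at most $q/4$. By Kolmogorov's inequality, it stays within $2\sqrt q$ of zero, except with probability $1/16$.

On both events, $if^*-Y_i\le b_q$ for all $i\le q$. By (8), the batch then does not stop early, and its loss is zero. We thus have a $(Kq,q,1/8)$-scheme for $\mathcal F'$.

*One phase.* Run the algorithm of Theorem 3.2 for $\mathcal F'$, with $\kappa=1/8$ and $\delta'=n^{-2}$. The theorem applies because $Kq<n$ and $\Lambda\le\ln n$. Assume that (8) holds. Then at most $R/4$ batches have total reward below $qf^*-b_q$, except with probability $n^{-2}$.

By the same martingale bound, each batch has total reward above $qf^*+b_q$ with probability at most $1/16$, given the past. By the Azuma–Hoeffding inequality, at most $R/4$ batches do so, except with probability $e^{-9R/128}\le n^{-2}$.

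Call the phase *successful* if both counts are at most $R/4$. In that case a median $\tilde Y$ of the $R$ totals is within $b_q$ of $qf^*$. The next phase begins with
$$U=\min\{1,(\tilde Y+b_q)/q\}.$$
After a successful phase, this value lies in $[f^*,f^*+2b_q/q]$, so it satisfies (8) with $2q$ in place of $q$.

*Total regret.* Consider any batch in a phase for which (8) holds, and let $\tau$ be its number of pulls. By optional stopping, its expected regret given the past is
$$\mathbb E[\tau f^*-Y_\tau]\le\mathbb E[\tau U-Y_\tau]\le5b_q+1.$$
This bound holds whatever list the batch uses.

There are at most $T$ phases, so all are successful except with probability $2T/n^2$. If they are, (8) holds throughout, and the last phase alone makes at least $\frac34Rq_*\ge T$ pulls. Since the $b_q$ grow geometrically, the expected regret is at most
$$R\sum_q(5b_q+1)+\frac{2T^2}{n^2}=O(Rb_{q_*})=O\big(R\,r(3KT/R)\big).$$
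The result follows from $3K\ln n\le R=O(\ln n)$. ∎

**Corollary 5.2** *Suppose that $\mathrm{Reg}(T,T)\le AT^\omega$ for all $T$, where $A\ge1$ and $\omega\in[1/2,1]$. Then, for $n\ge3$,*
$$\mathrm{Reg}(n,T)\le CA\,T^\omega(\ln n)^{1-\omega}.$$
*Moreover, for every $P$, every $\rho\in(0,1]$, and every $T\ge3$, an expected regret of*
$$O\Big(A\,T^\omega\ln^{1-\omega}\frac{3\ln T}{\rho}\Big)$$
*is achievable against the quantile $\mu_\rho$.*

**Proof** Take $r(x)=Ax^\omega$ in Theorem 5.1. For the second claim, draw a pool of $\lceil3\rho^{-1}\ln T\rceil$ arms. Its best mean is at least $\mu_\rho$, except with probability at most $1/T$. ∎

The exponent $1-\omega$ cannot be lowered for any $\omega$. For a single chain of unbounded length, binary search with repeated pulls gives $\mathrm{Reg}(T,T)=O(\ln^2(2T))=O(T^\omega)$. Now take $n$ arms and $T=\lfloor\log_2n\rfloor-1$. By the tree count in Lemma 4.4, a uniformly placed optimum is never pulled with probability at least $1/2$. The regret is then at least $T/4=\Omega(T^\omega(\ln n)^{1-\omega})$.

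## 6 Conclusion

Whether structure helps in a quantile search is decided by how it performs on small pools. The cost is at least linear in $1/\rho$ until $1/\rho$ reaches the first pool size at which structure yields a substantial saving. Beyond that size, and allowing a small slack, it grows at most logarithmically. Theorems 4.1 and 4.5 describe all the possible curves at a fixed tolerance, up to constant factors and a small change in the mistake probability. Theorem 5.1 extends the principle to regret.

These results concern the number of pulls alone. Our constants are large, Algorithm $\mathcal G$ maintains weights on functions, and its prior-free version comes from the minimax theorem. It remains to identify the classes for which the reduction can be made computationally efficient, and to extend it to rewards that lie only approximately in $\mathcal F$.

## References

Aziz, M.; Anderton, J.; Kaufmann, E.; and Aslam, J. 2018. Pure exploration in infinitely-armed bandit models with fixed-confidence. In *Proc. ALT 2018*.

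Brukhim, N.; Pacchiano, A.; Dudík, M.; and Schapire, R. 2025. On the hardness of bandit learning. In *Proc. COLT 2025*.

Bubeck, S.; Dekel, O.; Koren, T.; and Peres, Y. 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Proc. COLT 2015*.

Chen, F.; Foster, D. J.; Han, Y.; Qian, J.; Rakhlin, A.; and Xu, Y. 2024. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In *Proc. NeurIPS 2024*.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2):488–499.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2002. PAC bounds for multi-armed bandit and Markov decision processes. In *Proc. COLT 2002*, 255–270.

Foster, D. J.; Kakade, S. M.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

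Foster, D. J.; Rakhlin, A.; Simchi-Levi, D.; and Xu, Y. 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *Proc. COLT 2021*.

Freund, Y., and Schapire, R. E. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55(1):119–139.

Gong, X.-Y., and Sellke, M. 2023. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Göös, M.; Newman, I.; Riazanov, A.; and Sokolov, D. 2024. Hardness condensation by restriction. In *Proc. STOC 2024*.

Hanneke, S., and Wang, K. 2024. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.

Hanneke, S., and Yang, L. 2015. Minimax analysis of active learning. *JMLR* 16:3487–3602.

Kane, D. M.; Lovett, S.; Moran, S.; and Zhang, J. 2017. Active classification with comparison queries. In *Proc. FOCS 2017*.

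Kleinberg, R.; Slivkins, A.; and Upfal, E. 2008. Multi-armed bandits in metric spaces. In *Proc. STOC 2008*, 681–690.

Littlestone, N., and Warmuth, M. K. 1986. Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Roy Chaudhuri, A., and Kalyanakrishnan, S. 2017. PAC identification of a bandit arm relative to a reward quantile. In *Proc. AAAI 2017*.

Roy Chaudhuri, A., and Kalyanakrishnan, S. 2018. Quantile-regret minimisation in infinitely many-armed bandits. In *Proc. UAI 2018*.

Russo, D., and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *Proc. NIPS 2013*.

Russo, D., and Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. *JMLR* 17(68):1–30.

Sauer, N. 1972. On the density of families of sets. *J. Combin. Theory Ser. A* 13(1):145–147.

Shelah, S. 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41(1):247–261.
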